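# Extrapolation of the extremogram of regularly varying space-time processes beyond a fixed observation domain

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a process is observed on a domain that is fixed in some dimensions and increasing in the others, the empirical extremogram exists only at lags that fit into the fixed part. We ask what such data imply at the remaining lags. On the observed domain we suppose the extremes to be those of a Brown-Resnick process. Elsewhere we assume only stationarity and regular variation. For a row of stations and an arbitrary dependence function, we find the length of the range of possible values at every unobserved lag, on the scale of the dependence function and up to a factor depending only on the number of stations. For time-shifted fractional models in any dimension and almost every velocity, we find the exact growth exponent of this length. For such velocities, a finite network determines the logarithmic decay of the spatial extremogram if and only if every spatial smoothness parameter exceeds both 1 and the temporal smoothness parameter.

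## 1 Introduction

Max-stable processes, and more generally regularly varying processes, are standard models for extreme events in space and time. Widely used examples are the Brown-Resnick processes of Brown and Resnick (1977) and Kabluchko et al. (2009), whose space-time version is due to Davis et al. (2013). Their extremal dependence is summarised by the extremogram of Davis and Mikosch (2009).

Buhl and Klüppelberg (2019) fit parametric extremogram models by generalised least squares when the observation area is the product of a fixed domain $\mathcal F$ and an increasing grid. The typical case is a small network of stations with long records. The empirical extremogram then exists only for spatial lags in $\mathcal F-\mathcal F$, whereas the fitted model returns a value at every lag. We ask *how much of this extrapolation is forced by the data, and how much is supplied by the model.*

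Related questions have been studied for covariance functions. Extensions of positive definite functions are treated in Porcu et al. (2022) and Waghmare and Panaretos (2023). Karlsson and Georgiou (2013) quantify the spectral uncertainty left by finitely many covariances. Reading spatial dependence from time series by means of a mean wind goes back to the hypothesis of Taylor (1938).

For extremes, Hentschel et al. (2022) construct a distinguished completion of a partially specified Hüsler-Reiss model. Model-free constraints on tail dependence are given in Schlather and Tawn (2002), Fiebig et al. (2017) and Janßen et al. (2023). The basic one is the triangle inequality for one minus the extremogram, which in the models below gives no positive lower bound at large lags. We are not aware of earlier bounds of the correct order outside an observed domain.

Our main results are as follows.

- For a row of stations and any dependence function, the uncertainty at an unobserved lag is comparable to the value of an explicit least squares problem. Admitting all regularly varying processes, rather than only Brown-Resnick processes, enlarges it by at most a constant factor.
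- For the time-shifted model (III) of Buhl and Klüppelberg (2019), we obtain the exact order of the uncertainty. It is quadratic in the lag without a time shift, vanishes for certain rational velocities, and has an explicit exponent below 2 for almost every velocity.
- In the last case we characterise the parameters for which the network determines the decay of the extremogram at infinity.

Section 2 introduces the setting, and Section 3 provides a general upper and a general lower bound. Section 4 shows that they match for one fixed dimension. Section 5 treats the time-shifted models. The longer proofs are in an Appendix.

## 2 Model description and compatible processes

Let $d=q+w$ with $q,w\ge1$. We write points of $\mathbb Z^q\times\mathbb Z^w$ as $v=(s,t)$ and lags as $(h,u)$, and we call $s$ a *station*.

A strictly stationary process $\{X(v):v\in\mathbb Z^d\}$ is *regularly varying* if, for each finite $I\subset\mathbb Z^d$, the measures $\mathbb P(X_I/y\in\cdot)/\mathbb P(|X(0)|>y)$ converge vaguely, away from the origin, to a non-null homogeneous measure $\mu_I^X$ as $y\to\infty$. We consider the extremogram
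$$\rho_X(v)=\lim_{y\to\infty}\mathbb P(X(v)>y\mid X(0)>y).$$

A *dependence function* is an even, conditionally negative definite function $\delta$ with $\delta(0)=0$. Let $W$ be a centred Gaussian process with $W(0)=0$ and $\operatorname{Var}[W(v)-W(v')]=2\delta(v-v')$. The associated Brown-Resnick process is $\eta(v)=\bigvee_j\xi_je^{W_j(v)-\delta(v)}$, where the $\xi_j$ are Poisson points with intensity $\xi^{-2}d\xi$ and the $W_j$ are independent copies of $W$. With $\Phi$ the standard normal distribution function,
$$\rho_\eta(v)=2\big(1-\Phi(\sqrt{\delta(v)/2})\big).\tag{2.1}$$
For measurable $\Psi\ge0$, homogeneous of order one,
$$\mu_I^\eta(\Psi>1)=\mathbb E\,\Psi\big((e^{W(v)-\delta(v)})_{v\in I}\big).\tag{2.2}$$

**Assumption 1.** The observation area is $\mathcal F\times\{1,\dots,n\}^w$ with $n\to\infty$, where $\{0,1\}^q\subset\mathcal F\subset\{0,\dots,L\}^q$ for some $L\ge1$.

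**Definition 1 (Compatible processes).** Fix $\eta$. The class $\mathcal C$ consists of all strictly stationary regularly varying processes $X$ with $\mu^X_I=\mu_I^\eta$ for every finite $I\subset\mathcal F\times\mathbb Z^w$. For $X\in\mathcal C$ define $\delta_X(v)\in[0,\infty]$ by
$$\rho_X(v)=2\big(1-\Phi(\sqrt{\delta_X(v)/2})\big),$$
and set
$$R(h,u)=\sup_{X\in\mathcal C}\delta_X(h,u)-\inf_{X\in\mathcal C}\delta_X(h,u).$$
Define $R_{BR}(h,u)$ in the same way, using only the Brown-Resnick processes in $\mathcal C$.

The Brown-Resnick processes in $\mathcal C$ are those whose dependence function equals $\delta$ on $(\mathcal F-\mathcal F)\times\mathbb Z^w$. They all generate data with the same distribution, so no estimator can resolve the uncertainty $R_{BR}$. Conversely, $R$ bounds the extrapolation error of a model that is correct on the observed domain. Note that $\log\rho_X\sim-\delta_X/4$ as $\delta_X\to\infty$.

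Every dependence function has a representation
$$\delta(v)=Q(v)+\int\varphi_v\,d\nu,\qquad \varphi_v(\lambda)=1-\cos\langle v,\lambda\rangle;\tag{2.3}$$
see Berg and Forst (1975), Section 18. Here $Q$ is a nonnegative quadratic form, and $\nu$ is a symmetric measure on the punctured torus $(-\pi,\pi]^d\setminus\{0\}$ with $\int|\lambda|^2d\nu<\infty$. We split frequencies as $\lambda=(x,\omega)$. Formula (2.3) also extends $\delta$ to $\mathbb R^d$, so our results apply equally to processes indexed by $\mathbb R^d$.

A *window* is a translate of $\mathcal F\times\mathbb Z^w$. A *weight* is a finitely supported function $a:\mathbb Z^d\to\mathbb R$ with $\sum_va(v)=1$, for instance the point mass $\mathbf 1_v$. Its *symbol* is $\hat a(\lambda)=\sum_va(v)e^{i\langle v,\lambda\rangle}$. For a difference $c$ of two weights we use the Hilbert seminorm
$$\|c\|^2=\operatorname{Var}\Big[\sum_vc(v)W(v)\Big]=2Q\Big(\sum_vc(v)v\Big)+\int|\hat c|^2d\nu.\tag{2.4}$$

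## 3 Bounds for the extremogram at unobserved lags

### 3.1 Regularly varying processes

The upper bound comes from passing approximations of two sites through a sequence of windows.

**Proposition 1.** *Let $a_0,\dots,a_n$ and $b_0,\dots,b_n$ be weights with $a_0=\mathbf 1_0$ and $b_n=\mathbf 1_{(h,u)}$, where $n\geq1$. Suppose that for each $j$ the weights $a_{j-1},a_j,b_{j-1},b_j$ are supported in a common window. Put*
$$S=\sum_{j=1}^n\big(\|a_j-a_{j-1}\|+\|b_j-b_{j-1}\|\big).$$
*Then $|\delta_X(h,u)-\delta(h,u)|\le\frac92S^2$ for every $X\in\mathcal C$.*

Two ideas in the proof come from elsewhere. Iterating inequality (3.1) below is the group privacy argument of Dong et al. (2022). Bounding a distance by a path through overlapping rigid pieces appears in the work of Borcea and Streinu (2008) on hinge structures.

*Proof.* **Step 1: a family of probability measures.** Let $I$ be the union of the supports. The margins of $\mu_I^X$ are those of $\eta$, so it is concentrated on $[0,\infty)^I$ and homogeneous of order $-1$. Let $H$ be its restriction to $\{\sum_vy_v>1\}$, and let $f_v(y)=y_v/\sum_{v'}y_{v'}$. Polar decomposition gives $\int\Psi(f)\,dH=\mu_I^X(\Psi>1)$ for $\Psi$ as in (2.2). If $\Psi$ involves only coordinates in one window, then by stationarity and compatibility this integral is given by (2.2).

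For a weight $a$ supported in $I$ and in a window, let $P_a$ be the probability measure with $H$-density proportional to $\prod_vf_v^{a(v)}$. The density is set to zero where some $f_v$ with $a(v)\ne0$ vanishes.

Let $a$ and $b$ lie in a common window. By (2.2), the measures $P_a$ and $P_b$ are equivalent, and $\log(dP_b/dP_a)$ has the law $\mathcal N(-\frac12\|a-b\|^2,\|a-b\|^2)$ under $P_a$. The Neyman-Pearson lemma therefore yields
$$\Phi^{-1}(P_b(E))\le\Phi^{-1}(P_a(E))+\|a-b\|\quad\text{for all measurable }E.\tag{3.1}$$
If $\|a-b\|>0$, likelihood ratio sets give equality, and they realise every value of $P_b(E)$ in $(0,1)$.

Put $D=\|b_n-a_0\|=\sqrt{2\delta(h,u)}$ and $D_X=\sqrt{2\delta_X(h,u)}$. Since $\rho_X(h,u)=\int\min(f_0,f_{(h,u)})\,dH$,
$$\sup_E\big(P_{b_n}(E)-P_{a_0}(E)\big)=2\Phi(D_X/2)-1.\tag{3.2}$$

**Step 2: two paths.** Choose positive numbers $l_j\ge\|a_j-a_{j-1}\|+\|b_j-b_{j-1}\|$. It suffices to prove the claim with $S=\sum_jl_j$. Let $\theta_j=l_j/S$ and $\Theta_j=\theta_1+\dots+\theta_j$, and define weights
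$$c_j^\pm=a_j\pm\Theta_j(b_j-a_j).$$
Consecutive weights on either path lie in a common window, and
$$c_j^\pm-c_{j-1}^\pm=\pm\theta_j(b_j-a_j)+(1\mp\Theta_{j-1})(a_j-a_{j-1})\pm\Theta_{j-1}(b_j-b_{j-1}).$$
As $\|(b_j-a_j)-(b_n-a_0)\|\le S$, we obtain
$$c_j^\pm-c_{j-1}^\pm=\pm\theta_j(b_n-a_0)+r_j^\pm,\qquad\|r_j^\pm\|\le3S\theta_j.\tag{3.3}$$

**Step 3: the upper bound.** The path $c^+$ joins $a_0$ to $b_n$, so $\sum_jr_j^+=0$. By (3.1) and (3.2), its length is at least $D_X$. The Cauchy-Schwarz inequality and (3.3) give
$$D_X^2\le\sum_j\theta_j^{-1}\|c_j^+-c_{j-1}^+\|^2\le D^2+9S^2.$$

**Step 4: the lower bound.** To show $D_X^2\ge D^2-9S^2$, we may assume $D>3S$. Let $e=(b_n-a_0)/D$. From (3.3) and $\sqrt{y^2+z}\le y+z/(2y)$ we get
$$\|c_j^--c_{j-1}^-\|\le-\langle e,c_j^--c_{j-1}^-\rangle+\frac{9S^2\theta_j}{2D}.$$
Together with $\|b_n-c_n^-\|\ge\langle e,b_n-c_n^-\rangle$, this gives
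$$Y:=\|b_n-c_n^-\|-\sum_j\|c_j^--c_{j-1}^-\|\ge D-\frac{9S^2}{2D}>0.$$
The weights $c_n^-$ and $b_n$ lie in a common window. Take a likelihood ratio set $E$ for this pair with $P_{b_n}(E)=\Phi(Y/2)$. Applying (3.1) backwards along $c^-$ yields $P_{a_0}(E)\le\Phi(-Y/2)$. By (3.2) we have $D_X\ge Y$, and hence $D_X^2\ge D^2-9S^2$. $\square$

### 3.2 Brown-Resnick processes

The lower bound rests on the classical duality for moment problems; cf. Karlsson and Georgiou (2013), Section IV.

Let $\mathcal T$ be the real span of all $\varphi_v$, and let $\mathcal T_{\mathcal F}$ be the span of those with $v\in(\mathcal F-\mathcal F)\times\mathbb Z^w$. Define a linear functional on $\mathcal T$ by $\Lambda_\delta(\varphi_v)=\delta(v)$. A *gap* for the lag $(h,u)$ is a function $G=G^+-G^-$ with
$$G^\pm\in\mathcal T_{\mathcal F},\qquad G^-\le\varphi_{(h,u)}\le G^+.$$

**Proposition 2.**

*(a) $R_{BR}(h,u)$ is the infimum of $\Lambda_\delta(G)$ over all gaps $G$.*

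*(b) Let $|h_i|>L$, let $G$ be a gap, and fix all variables except $x_i$. Then $\max G\ge1$ on every closed interval of length $(2L+2)\pi/|h_i|$.*

*Proof.* (a) Dependence functions correspond exactly to positive linear functionals on $\mathcal T$. Indeed, writing $Q(v)=\sum_k\langle y_k,v\rangle^2$, we get from (2.3) that $\Lambda_\delta(G)=\sum_k\partial_{y_k}^2G(0)+\int G\,d\nu$, which is nonnegative for $G\ge0$. Conversely, positivity on the functions $|\hat c|^2$ with $\sum_vc(v)=0$ is conditional negative definiteness.

Every element of $\mathcal T$ is bounded in modulus by a multiple of $\sum_{k=1}^d\varphi_{e_k}\in\mathcal T_{\mathcal F}$. Hence
$$N(f)=\inf\{\Lambda_\delta(G^+):G^+\in\mathcal T_{\mathcal F},\ G^+\ge f\}$$
is finite and sublinear on $\mathcal T$. The positive extensions of $\Lambda_\delta|_{\mathcal T_{\mathcal F}}$ are the linear extensions dominated by $N$. By the Hahn-Banach theorem, their values at $f=\varphi_{(h,u)}$ fill the interval $[-N(-f),N(f)]$.

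(b) The interval contains $2L+2$ consecutive points at which $1-\varphi_{(h,u)}$ alternates between $1$ and $-1$, and these points span less than $2\pi$. If $G<1$ at all of them, then $1-G^+$ alternates strictly in sign there. It then has $2L+1$ zeros in one period, which is impossible for a non-zero trigonometric polynomial of degree at most $L$. $\square$

## 4 Observation schemes with one fixed dimension

Let $q=1$ and $\mathcal F=\{0,\dots,L\}$. Denote by $\mathcal A_j$ the set of weights supported on the stations $j,\dots,j+L-1$. For $\ell\ge1$ define
$$\Delta(\ell)=\inf\Big\{\|\mathbf 1_0-a_0\|^2+\ell\sum_{j=1}^\ell\|a_j-a_{j-1}\|^2:\ a_j\in\mathcal A_j\Big\}.\tag{4.1}$$
Each term involves a single window, so $\Delta(\ell)$ depends only on values of $\delta$ at observed lags. The following theorem is proved in Appendix A.2.

**Theorem 1 (Uncertainty for arbitrary dependence functions).** *There is a constant $K_L$, depending only on $L$, such that for all $w\ge1$, all dependence functions $\delta$, all $\ell>L$ and all $u\in\mathbb Z^w$,*
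$$K_L^{-1}\Delta(\ell)\le R_{BR}(\ell,u)\le R(\ell,u)\le72\,\Delta(\ell).$$

In particular, the order of the uncertainty does not depend on $u$. No mixing or smoothness condition is required.

**Corollary 1.** *If the kriging error $\inf_{a\in\mathcal A_1}\|\mathbf 1_0-a\|$ vanishes, then all processes in $\mathcal C$ have the same extremogram. Otherwise the extremogram is undetermined at every lag $(\ell,u)$ with $\ell>L$, even among Brown-Resnick processes.*

*Proof.* If the kriging error is positive, so is every $\Delta(\ell)$. If it vanishes, then by translation each weight in $\mathcal A_{j-1}$ has distance zero from $\mathcal A_j$, so $\Delta(\ell)=0$ for all $\ell$. $\square$

**Example 1 (Two stations).** Let $L=1$, $Q=0$ and $\nu\{\omega=0\}=0$. Write $\nu(dx,d\omega)=\nu_\omega(dx)\sigma(d\omega)$ with probability measures $\nu_\omega$. Then $\sigma$ is the temporal spectral measure of one station, and $\kappa(\omega)=\int e^{ix}\nu_\omega(dx)$ is the coherence between the two stations. We verify in Appendix A.2 that, up to absolute constants,
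$$R(\ell,u)\asymp\int\min\big\{1,\ \ell^2(1-|\kappa(\omega)|^2)\big\}\,\sigma(d\omega),\qquad\ell\ge2.\tag{4.2}$$

## 5 Extrapolation of time-shifted Brown-Resnick processes

Now let $w=1$ and let $q=d-1$ be arbitrary. Model (III) of Buhl and Klüppelberg (2019) has the dependence function
$$\delta(h,u)=\sum_{k=1}^qC_k|h_k-u\tau_k|^{\alpha_k}+C_d|u|^{\alpha_d},\tag{5.1}$$
with velocity $\tau\in\mathbb R^q$ and $C_k>0$. We take all $\alpha_k\in(0,2)$. The case $\tau=0$ is their model (II).

We call $\tau$ *non-resonant* if $\tau_k\ne0$ and $\tau_k\mathbb Z\cap\{1,\dots,L\}=\emptyset$ for every $k$. This holds whenever all $\tau_k$ are irrational. Define
$$\beta=\max\Big\{\alpha_d,\ \max_{k\le q}\min(\alpha_k,1)\Big\},$$
and, for $i=1,\dots,q$,
$$\overline\alpha_i=\max(\alpha_i,\beta),\qquad\underline\alpha_i=\max\{1,\min(\alpha_i,\beta)\},\qquad\gamma_i=\frac{2\overline\alpha_i}{2+\overline\alpha_i-\underline\alpha_i}<2.\tag{5.2}$$

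In this section and in Appendix A.3, the constants implied by $\lesssim$ and $\asymp$ depend on $L$ and on the model parameters, but not on $(h,u)$. The next theorem is proved in that appendix.

**Theorem 2 (Exact order of the uncertainty).** *Let $\delta$ be given by (5.1), and let $\max_i|h_i|>L$ and $u\in\mathbb Z$.*

*(a) If $\tau$ is non-resonant, then $R(h,u)\asymp R_{BR}(h,u)\asymp\sum_{i=1}^q|h_i|^{\gamma_i}$.*

*(b) If $\tau=0$, then $R(h,u)\asymp R_{BR}(h,u)\asymp|h|^2$.*

*(c) If $\mathcal F=\{0,\dots,L\}^q$ and $\tau_k\mathbb Z$ meets $\{1,\dots,L-1\}$ for every $k$, then $R(h,u)=0$.*

The exponents in (a) do not involve $\mathcal F$. For irrational velocities, no finite number of additional stations improves them.

**Corollary 2 (Identification of the decay).** *Let $\tau$ be non-resonant. The relation*
$$\log\rho_X(h,0)\sim-\frac14\sum_{k=1}^qC_k|h_k|^{\alpha_k},\qquad|h|\to\infty,\tag{5.3}$$
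*holds for every $X\in\mathcal C$ if and only if*
$$\min(\alpha_1,\dots,\alpha_q)>\max(1,\alpha_d).\tag{5.4}$$
*In that case it holds uniformly over $\mathcal C$. Otherwise it fails for some Brown-Resnick process in $\mathcal C$.*

*Proof.* Relation (5.3) is equivalent to $\delta_X(h,0)\sim\delta(h,0)$. Moreover, $\alpha_i>\beta$ is equivalent to $\alpha_i>\max(1,\alpha_d)$, and then $\gamma_i=2\alpha_i/(2+\alpha_i-\beta)<\alpha_i$. So (5.4) implies (5.3), uniformly, by Theorem 2(a).

If (5.4) fails, then $\alpha_i\le\beta$ for some $i\le q$, and
$$\gamma_i\ge\frac{2\beta}{2+\beta-\alpha_i}\ge\alpha_i.$$
For $\ell>L$ put $T=\ell^{\gamma_i/\overline\alpha_i}$. Let $\delta_\ell$ be the dependence function obtained by restricting $\nu$ to the band $\{1/(2T)\le|\omega|\le1/T\}$. Part II of Appendix A.3 uses only this part of $\nu$. Hence there is a dependence function $\delta_\ell'$, equal to $\delta_\ell$ at all observed lags, such that $\psi_\ell=\delta_\ell'-\delta_\ell$ satisfies
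$$|\psi_\ell(\ell e_i,0)|\ge c\,\ell^{\alpha_i},$$
with $c>0$ independent of $\ell$.

Suppose that (5.3) holds for all Brown-Resnick processes in $\mathcal C$. Since $\delta+\psi_\ell$ defines such a process, $\psi_\ell(ne_i,0)=o(n^{\alpha_i})$ as $n\to\infty$ for fixed $\ell$. Square roots of dependence functions are subadditive, so for fixed $n$,
$$|\psi_\ell(ne_i,0)|\le n^2\delta_\ell(e_i,0)\to0,\qquad\ell\to\infty.$$
We can therefore choose $\ell_1<\ell_2<\cdots$ with disjoint bands and
$$\sum_{k\ne j}|\psi_{\ell_k}(\ell_je_i,0)|\le\tfrac c2\,\ell_j^{\alpha_i}\quad\text{for all }j.$$
The function $(\delta-\sum_j\delta_{\ell_j})+\sum_j\delta'_{\ell_j}$ equals $\delta$ at all observed lags. It is finite by subadditivity, and hence a dependence function. At $(\ell_je_i,0)$ it differs from $\delta$ by at least $\frac c2\ell_j^{\alpha_i}$, a contradiction. $\square$

**Example 2.** Buhl and Klüppelberg (2019), Section 6, simulate (5.1) with $(\alpha_1,\alpha_2,\alpha_3)=(\frac32,\frac32,1)$ and $\tau=(1,1)$. For these parameters a $3\times3$ network determines the extremogram at all lags, among all stationary regularly varying processes. If the components of $\tau$ are irrational, exact identification is lost, but four stations still force
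$$\delta_X(h,0)=C_1|h_1|^{3/2}+C_2|h_2|^{3/2}+O(|h|^{6/5}),$$
and the exponent $6/5$ is optimal. For $\tau=0$ the uncertainty has order $|h|^2$, which exceeds the order of $\delta(h,0)$ itself.

**Remark 1.** Compatibility concerns all limit measures on the observed domain. We do not claim the upper bounds for processes that share only the bivariate ones. Velocities outside the three cases of Theorem 2 are covered by Theorem 1 when $q=1$, and are not treated here when $q\ge2$.

## A Appendix

### A.1 A lemma on polynomials

In Appendices A.1 and A.2, $K$ denotes constants depending only on $L$.

**Lemma A.1.** *Let $\ell>L$. Let $g$ be a polynomial of degree at most $L$ such that $\max|g|\ge1$ on every closed arc of length $(2L+2)\pi/\ell$ of the unit circle. Then there are polynomials $p_0,\dots,p_\ell$ of degree at most $L-1$ with*
$$|1-p_0(z)|^2+\ell\sum_{j=1}^\ell|zp_j(z)-p_{j-1}(z)|^2\le K|g(z)|^2,\qquad|z|=1.\tag{A.1}$$

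*Proof.* Let $\varepsilon=1/(8L\ell)$. Consider $z$ with $||z|-1|\le1/(2\ell)$ and at distance at least $\varepsilon$ from all zeros of $g$. There is a point $z'$ with $|z-z'|\le K\varepsilon$ and $|g(z')|\ge1$. Comparing the linear factors of $g$ at $z$ and $z'$ gives
$$|1/g(z)|\le K.\tag{A.2}$$

Form the union of the open discs of radius $2\varepsilon$ around the zeros, and let $U$ consist of those components that meet the unit circle. Each component has diameter at most $4L\varepsilon=1/(2\ell)$. Let $\Gamma$ be the oriented boundary of the union of the discs of radius $\varepsilon$ around the zeros in $U$. Its length is at most $2\pi L\varepsilon$. The bound (A.2) holds on $\Gamma$, on $\partial U$, and on the part of the unit circle outside $U$.

Define $p_j/g$ to be the sum of the principal parts of $z^{-j}/g(z)$ at the zeros in $U$. Then $p_j$ is a polynomial of degree at most $L-1$, and
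$$\frac{p_j(z)}{g(z)}=\frac1{2\pi i}\int_\Gamma\frac{\zeta^{-j}\,d\zeta}{g(\zeta)(z-\zeta)},\qquad z\notin U.\tag{A.3}$$
This gives the polynomial identity
$$zp_j(z)-p_{j-1}(z)=\frac{g(z)}{2\pi i}\int_\Gamma\frac{\zeta^{-j}}{g(\zeta)}\,d\zeta.$$
On $\Gamma$ we have $|\zeta|^{-j}\le2$ for $j\le\ell$. Hence $|zp_j-p_{j-1}|\le K|g|/\ell$.

By (A.3), $|p_0/g|\le K$ outside $U$. So $(1-p_0)/g$ is bounded by $K$ on $\partial U$ and on the unit circle outside $U$. Its singularities in $U$ are removable, so by the maximum principle it is also bounded by $K$ in $U$. This proves (A.1). $\square$

### A.2 Proof of Theorem 1

Write $J(a)$ for the expression minimised in (4.1).

**Part I: the upper bound.** Given $a_j\in\mathcal A_j$, replace $a_0$ by $\mathbf 1_0$. The resulting path has length at most $\sqrt{2J(a)}$. Put $n=\ell-L+1$ and $b_j(v)=a_{n-j}((\ell,u)-v)$ for $0\le j\le n$. Then $b_j\in\mathcal A_j$ and $b_n=\mathbf 1_{(\ell,u)}$.

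Point reflections preserve the seminorm (2.4), so Proposition 1 applies with $S^2\le8J(a)$. Hence $|\delta_X(\ell,u)-\delta(\ell,u)|\le36\Delta(\ell)$ for all $X\in\mathcal C$.

**Part II: the lower bound.** By Proposition 2(a), it suffices to show that $\Delta(\ell)\le K\Lambda_\delta(G)$ for every gap $G$. We may use complex weights, with $Q$ extended as a Hermitian form, because taking real parts does not increase $J$.

Write $z=e^{ix}$ and $\hat a_j(x,\omega)=z^jp_j(z,\omega)$, where $p_j$ has degree at most $L-1$ in $z$. For each $\omega$, the Fejér-Riesz theorem gives $G(x,\omega)=|g(z)|^2$ with $\deg g\le L$. By Proposition 2(b), Lemma A.1 applies to $g$.

Split $\delta=\delta'+\delta''$, where $\delta'$ comes from the restriction of $\nu$ to $\{\omega\ne0\}$, and split $J=J'+J''$ accordingly.

*The frequency $\omega=0$.* Take the polynomials $p_j$ of Lemma A.1 at $\omega=0$. Since $G(0,0)=0$, inequality (A.1) gives $p_j(1)=1$ for all $j$. Let $y^*\in\mathbb R^w$ minimise $Q(1,\cdot)$. Choose $a_j^\circ\in\mathcal A_j$ such that
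$$\hat a_j^\circ(x,0)=z^jp_j(z),\qquad\sum_{s,t}a_j^\circ(s,t)\,(t-sy^*)=0.$$
The second condition can be met by adding multiples of $\mathbf 1_{(j,e_k)}-\mathbf 1_{(j,0)}$, which does not affect the first.

Each difference $c$ occurring in $J''(a^\circ)$ then has squared seminorm $\Lambda^\circ(|\hat c(\cdot,0)|^2)$, where
$$\Lambda^\circ(f)=Q(1,y^*)f''(0)+\int_{\{\omega=0\}}f(x)\,d\nu.$$
This functional is monotone on smooth nonnegative functions vanishing at $0$. Hence (A.1) gives
$$J''(a^\circ)\le K\Lambda^\circ(G(\cdot,0))\le K\Lambda_{\delta''}(G).\tag{A.4}$$
The last step holds because $Q(s,t)-Q(1,y^*)s^2$ is a nonnegative quadratic form.

*The frequencies $\omega\ne0$.* On this set, disintegrate $\nu$ as $\nu_\omega(dx)\sigma(d\omega)$ with probability measures $\nu_\omega$. Let $y\in\mathbb C^{L(\ell+1)}$ list the coefficients of $p_0,\dots,p_\ell$, and let $J_\omega(y)$ be the $\nu_\omega$-integral of the left-hand side of (A.1). Weights with coefficient function $y(\omega)$ have $J'=\int J_\omega(y(\omega))\,d\sigma$.

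The function $J_\omega$ is a nonnegative quadratic with Borel coefficients, so its minimiser $\tilde y(\omega)$ of least norm is Borel. By Lemma A.1,
$$\int J_\omega(\tilde y(\omega))\,d\sigma\le K\Lambda_{\delta'}(G).\tag{A.5}$$

Let $y^\circ(\omega)$ be the coefficient function of $a^\circ$. Set $y_n=\tilde y$ on $\{|\omega|>1/n,\ |\tilde y|\le n\}$ and $y_n=y^\circ$ elsewhere. Since $J_\omega(y_n)\le J_\omega(y^\circ)$, dominated convergence shows that $\int J_\omega(y_n)\,d\sigma$ tends to the left-hand side of (A.5).

The difference $y_n-y^\circ$ is bounded and vanishes near $0$. It is therefore an $L^2(\sigma)$-limit of smooth functions vanishing near $0$. Each of these is a $C^1$-limit of trigonometric polynomials whose value and gradient vanish at $0$. This convergence also holds in $L^2(\sigma)$, because $\int|\omega|^2d\sigma<\infty$.

Adding such a trigonometric polynomial to $y^\circ$ produces weights $a_j\in\mathcal A_j$ and leaves $J''$ unchanged. Moreover, $J'$ is continuous under $L^2(\sigma)$-perturbations of the coefficients. By (A.4) and (A.5),
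$$\Delta(\ell)\le J''(a^\circ)+\int\min_yJ_\omega(y)\,d\sigma\le K\Lambda_\delta(G).\qquad\square$$

*Verification of (4.2).* In Example 1 we have $J''=0$, and the argument above gives $\Delta(\ell)=\int\min J_\omega\,d\sigma$. The $p_j$ are now scalars, and
$$J_\omega=|1-p_0|^2+\ell\sum_{j=1}^\ell\big(|\kappa p_j-p_{j-1}|^2+(1-|\kappa|^2)|p_j|^2\big).$$
The choices $p_j=0$ and $p_j=e^{-ij\arg\kappa}$ give $\min J_\omega\le\min\{1,2\ell^2(1-|\kappa|^2)\}$. Conversely, if $J_\omega\le1/8$, the triangle inequality in $L^2(\nu_\omega)$ gives $|p_j|\ge1-\sqrt{2J_\omega}\ge1/2$ for all $j$. Then $J_\omega\ge\ell^2(1-|\kappa|^2)/4$. $\square$

### A.3 Proof of Theorem 2

For $0<\alpha<2$, the function $|y|^\alpha$ is a constant multiple of $\int_{\mathbb R}(1-\cos y\xi)|\xi|^{-1-\alpha}d\xi$. Hence $Q=0$. If all $\tau_k\neq0$, then for $f\ge0$,
$$\int f\,d\nu\asymp\int_{-\pi}^\pi\Big(\frac{f(0,\omega)}{|\omega|^{1+\alpha_d}}+\sum_{k=1}^q\sum_{n\in\mathbb Z}\frac{f(x_{k,n},\omega)}{|\omega+2\pi n|^{1+\alpha_k}}\Big)d\omega,\qquad x_{k,n}=-\frac{\omega+2\pi n}{\tau_k}\,e_k.\tag{A.6}$$
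We call $x_{k,0}$ the *principal point* on axis $k$, and the other $x_{k,n}$ *aliased points*. The aliased points have bounded total mass.

Put $T_i=\max(1,|h_i|)^{\gamma_i/\overline\alpha_i}$. For $h_i\ne0$ we then have
$$T_i^{\overline\alpha_i}=h_i^2\,T_i^{\underline\alpha_i-2}=|h_i|^{\gamma_i}.\tag{A.7}$$

**Part I: the upper bound in (a).** Let $\mathcal K=\{k\le q:\alpha_k>\beta\}$. If $\mathcal K\ne\emptyset$, then $\beta\ge1$.

Let $\chi$ be smooth and even, with $0\le\chi\le1$, equal to $1$ near $0$, and supported in $\{|\omega|<\min(1,|\tau_1|,\dots,|\tau_q|)\}$. Put $\chi_k(\omega)=\chi(T_k\omega)$ and $\zeta_k=e^{-i\omega/\tau_k}$. On this interval $|\zeta_k-1|\asymp|\omega|$.

Let $m$ be smooth and supported in the same interval, with $m(0)=1$ and $m(-\omega)=\overline{m(\omega)}$. For a station $s$, define $a[s,m]$ by its symbol
$$e^{i\langle s,x\rangle}\Big(m+\sum_{k\in\mathcal K}\frac{\chi_k\zeta_k^{-s_k}-m}{\zeta_k-1}\,(e^{ix_k}-1)\Big).\tag{A.8}$$
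This symbol is smooth, equals $1$ at the origin, and involves only the stations $s$ and $s+e_k$. Truncating its Fourier series and renormalising gives weights on the same stations. They converge in $C^1$, and hence in the seminorm (2.4), so we may treat $a[s,m]$ as a weight.

At $x=0$ the symbol equals $m$. At $x_{k,0}$ it equals $\chi_k$ if $k\in\mathcal K$, and $\zeta_k^{s_k}m$ otherwise. On axis $k$ it depends on $s$ only through $s_k$. We use three kinds of steps.

*Starting.* The principal point on an axis $k\in\mathcal K$ contributes $O(T_k^{\alpha_k})$ to $\|\mathbf 1_0-a[0,\chi]\|^2$. The aliased points on that axis contribute $O(1+\int|\chi_k-\chi|^2\omega^{-2}d\omega)=O(T_k)$. All other contributions are $O(1)$. Hence
$$\|\mathbf 1_0-a[0,\chi]\|^2\lesssim\sum_kT_k^{\overline\alpha_k}.\tag{A.9}$$

*Changing $m$ at a station.* Write $\|f\|_\beta^2=\int|f|^2|\omega|^{-1-\beta}d\omega$. Then
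$$\|a[s,m]-a[s,m']\|\lesssim\|m-m'\|_\beta.\tag{A.10}$$
Indeed, the difference of the symbols vanishes at the principal points with $k\in\mathcal K$. At $x=0$ and at the other principal points it has modulus $|m-m'|$, and the corresponding exponents are at most $\beta$. At aliased points it is $O(|m-m'|)$ if $\mathcal K=\emptyset$. Otherwise it is $O(|m-m'|/|\omega|)$, and then $\beta\ge1$.

*Moving from $s$ to $s'=s\pm e_i$.* Use $m_s=\chi_i\zeta_i^{-s_i}$ if $i\in\mathcal K$, and $m_s=\chi_i$ otherwise. In both cases (A.8) has no term with $k=i$. So $a[s,m_s]$ and $a[s',m_{s'}]$ lie in a common translate of $\{0,1\}^q\times\mathbb Z$. We claim that
$$\|a[s,m_s]-a[s',m_{s'}]\|^2+\|m_s-m_{s'}\|_\beta^2\lesssim T_i^{\underline\alpha_i-2}.\tag{A.11}$$
The aliased points on axis $i$ contribute $O(T_i^{-1})$. At $x=0$ and on the other axes only $m$ changes, and the estimates leading to (A.10) apply. There remain two cases.

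- If $i\in\mathcal K$, the principal point $x_{i,0}$ contributes nothing, and $\|m_s-m_{s'}\|_\beta^2\lesssim\int_0^{1/T_i}\omega^{1-\beta}d\omega\lesssim T_i^{\beta-2}$.
- If $i\notin\mathcal K$, then $m_s=m_{s'}$, and $x_{i,0}$ contributes $O(T_i^{\alpha_i-2})$.

This proves (A.11).

Now start with (A.9) and travel from station $0$ to station $h$, one coordinate after another. On leg $i$ we change $m$ from $\chi$ to $\chi_i$, make $|h_i|$ moves, and change $m$ back to $\chi$. We have $\|\chi-\chi_i\|_\beta^2\lesssim T_i^\beta$. By (A.10), (A.11), the triangle inequality for $\|\cdot\|_\beta$, and (A.7), the leg has length
$$O\big(T_i^{\beta/2}+|h_i|T_i^{\underline\alpha_i/2-1}\big)=O\big(T_i^{\overline\alpha_i/2}\big).$$

For the second sequence in Proposition 1, carry out the same construction for $-h$ with the legs in the opposite order, translate by $(h,u)$, and reverse the sequence. Both sequences then visit the same stations in the same order. By repeating elements we can make their moves simultaneous, so that every step takes place in a translate of $\{0,1\}^q\times\mathbb Z$. Proposition 1 gives $R(h,u)\lesssim\sum_i|h_i|^{\gamma_i}$.

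**Part II: the lower bound in (a).** Fix $i$ with $\ell=|h_i|>L$, and let $G$ be a gap. For $0<\omega\le1$ write $G(\xi e_k,\omega)=|g_k(\xi)|^2$, where $g_k$ is a polynomial of degree at most $L$ in $e^{i\xi}$.

By non-resonance, the points $x_{k,1},\dots,x_{k,L+1}$ are distinct modulo $2\pi$, and their differences do not depend on $\omega$. By Lagrange interpolation, the values of $g_k$ at these points control $\max|g_k|$. So (A.6) gives $\Lambda_\delta(G)\gtrsim\int_0^1M(\omega)^2d\omega$, where
$$M(\omega)^2=\frac{G(0,\omega)}{\omega^{1+\alpha_d}}+\sum_{k=1}^q\Big(\frac{|g_k(-\omega/\tau_k)|^2}{\omega^{1+\alpha_k}}+\max|g_k|^2\Big).$$

As the degrees are bounded, $|g_k'|$ and $|g_k''|$ are $O(M)$. Thus, for every $k$,
$$\sqrt{G(0,\omega)}=|g_k(0)|\lesssim M\big(\omega^{(1+\alpha_k)/2}+\omega\big).$$
By the definitions of $M$ and $\beta$, it follows that
$$|g_i(0)|\lesssim M\omega^{(1+\beta)/2},\qquad|g_i(-\omega/\tau_i)|\le M\omega^{(1+\alpha_i)/2}.\tag{A.12}$$
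Taylor's formula between these two points, combined with $|g_i'|\lesssim M$, gives $|g_i'(0)|\lesssim M\omega^{(\underline\alpha_i-1)/2}$.

At one of the two points in (A.12) we have $|g_i|\lesssim M\omega^{(1+\overline\alpha_i)/2}$. Applying Proposition 2(b) to an interval starting at that point, we obtain
$$1\lesssim M\Big(\omega^{(1+\overline\alpha_i)/2}+\ell^{-1}\big(\omega^{(\underline\alpha_i-1)/2}+\omega+\ell^{-1}\big)\Big).$$

For $1/(2T_i)\le\omega\le1/T_i$ we have $\ell^{-1}\asymp\omega^{(2+\overline\alpha_i-\underline\alpha_i)/2}\le\omega^{1/2}$. Since $\underline\alpha_i<2$, the factor multiplying $M$ is then $O(\omega^{(1+\overline\alpha_i)/2})$. Therefore
$$\Lambda_\delta(G)\gtrsim\int_{1/(2T_i)}^{1/T_i}\omega^{-1-\overline\alpha_i}d\omega\asymp|h_i|^{\gamma_i}.$$
Coordinates with $|h_i|\le L$ contribute only a bounded amount to $\sum_i|h_i|^{\gamma_i}$. Proposition 2(a) now completes the proof of (a).

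**Part III: proof of (b).** Point masses along a lattice path from $0$ to $h$, taken at times $0$ and $u$, give $S\lesssim|h|$ in Proposition 1.

For the lower bound, take $i$ with $|h_i|$ maximal, and let $G$ be a gap. On the circle $\{(\xi e_i,0)\}$ the measure $\nu$ has a density bounded below. Writing $G(\xi e_i,0)=|g(\xi)|^2$, we get $\Lambda_\delta(G)\gtrsim\max|g|^2$. Since $g(0)=0$, Proposition 2(b) yields $1\lesssim\max|g|/|h_i|$. Hence $R_{BR}(h,u)\gtrsim h_i^2$.

**Part IV: proof of (c).** Choose integers $t_k$ with $n_k=\tau_kt_k\in\{1,\dots,L-1\}$, and put
$$c_k=\mathbf 1_0-\mathbf 1_{(e_k,0)}-\mathbf 1_{(n_ke_k,t_k)}+\mathbf 1_{((n_k+1)e_k,t_k)}.$$
Its symbol $(e^{ix_k}-1)(e^{i(n_kx_k+t_k\omega)}-1)$ vanishes at all points in (A.6). So all translates of $c_k$ have seminorm zero.

The function $c_k$ extends over at most $L+1$ consecutive stations, and has a single atom at each of the two outer ones. Subtract suitable multiples of its translates from a weight on the stations $s+\{0,\dots,L-1\}^q$. This gives a weight on $s\pm e_k+\{0,\dots,L-1\}^q$ at distance zero from the first, and both lie in one window.

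In this way we move $\mathbf 1_0$ from $s=0$ to $s=h$, and $\mathbf 1_{(h,u)}$ backwards along the same path. Proposition 1 then applies with $S=0$. $\square$
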